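# Classifying the Minimal Invariant Sets in Well-Mixed Populations of Coordinators and Anticoordinators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population that mixes coordinators, who take an action when enough others do, with anticoordinators, who take it when few others do, may oscillate forever. For finite well-mixed populations with two strategies, arbitrary thresholds and asynchronous best-response updates, Ramazi and Roohi gave a sufficient condition for certain explicit sets of states to be positively invariant. We replace it with a necessary and sufficient condition, and we classify all minimal positively invariant sets. Once behaviorally identical types are merged, these sets correspond one-to-one to the inclusion-minimal integer intervals that solve two explicit equations. The interval is the exact range of the number of agents taking the action. It also determines which types keep switching and a state that generates the set. We further decide when the explicit invariant sets are themselves minimal, a question that Ramazi and Roohi left open. As a consequence, an oscillating minimal set requires a coordinator and an anticoordinator whose thresholds, measured in agents, differ by at most one.

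## I. Introduction

Many collective decisions never settle. Firms enter and leave a product line, and volunteers join and quit a cause, while nothing in their environment changes. One explanation is a mixture of two motives: *coordinators* take an action once enough others have taken it, and *anticoordinators* take it while few others have. When agents revise one at a time, either kind alone reaches an equilibrium [2], but a mixture need not. One would like to know which mixtures oscillate, how far the oscillations swing, and who takes part in them.

These agents are described by the threshold model of Granovetter [3]. Mixtures have been studied under synchronous updates in [4] and by mean-field methods in [5]. The equilibria of well-mixed mixtures are characterized in [6], and sufficient conditions for the existence and reachability of equilibria on networks are given in [7], [8].

The closest work is that of Ramazi and Roohi [1]. They introduced sets $\mathcal I_{p,q,q',p'}$, indexed by four benchmark types, and their main theorem states that the sets produced by a particular construction are positively invariant. They expected every oscillation to lie in a set of this form, and left open when these sets are minimal. Le, Rajaee and Ramazi [9] approximated the minimal invariant sets through necessary conditions, allowing imitators as well. Aghaeeyan and Ramazi [10] showed that the relative size of the fluctuations vanishes as a population of fixed composition grows. They list the exact form of the fluctuations and the conditions for their existence as an open problem.

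We work in the finite, well-mixed, asynchronous model of [1]. First, we give a necessary and sufficient condition for the invariance of every set $\mathcal I_{p,q,q',p'}$ (Theorem 1). Second, after merging types that behave identically, we classify all minimal positively invariant sets, including those that the construction of [1] misses (Theorem 2). For each one we obtain the exact range of the number of agents taking the action, the types that keep switching, the exact set of anticoordinator configurations, and a generating state. The ranges are computable with a number of arithmetic operations that is cubic in the number of types. Third, we give a necessary and sufficient test for a minimal set to fill the set $\mathcal I_{p,q,q',p'}$ that encloses it (Theorem 3). When the test fails, we describe the minimal set as the states reachable from an explicit state, and not by a list of inequalities.

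## II. Model

Each of $n\ge2$ agents plays $\mathtt A$ or $\mathtt B$. At every time step one agent is active, and the activation sequence is arbitrary. An active anticoordinator with *temper* $\tau$ chooses $\mathtt A$ if and only if at most $\tau$ other agents play $\mathtt A$. An active coordinator with temper $\tau'$ chooses $\mathtt A$ if and only if at least $\tau'$ others do.

There are $b$ anticoordinating types, with tempers $\tau_1>\dots>\tau_b$ and sizes $n_i\geq1$, and $b'$ coordinating types, with tempers $\tau'_1<\dots<\tau'_{b'}$ and sizes $n'_i\geq1$. The state
$$x=(x_1,\dots,x_b,x'_{b'},\dots,x'_1)$$
lists the number of $\mathtt A$-players of each type, and $x'$ denotes its coordinating part. Let $A^a(x)$ and $A^c(x)$ be the numbers of $\mathtt A$-playing anticoordinators and coordinators. Their sum $A(x)$ is the *level* of $x$. Inequalities between states are componentwise.

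Define the *pivots* $\pi_i=\lfloor\tau_i\rfloor+1$ and $\pi'_i=\lceil\tau'_i\rceil$. An agent with pivot $m$ can switch exactly under the following conditions:
$$
\begin{array}{lcc}
 & \mathtt B\to\mathtt A & \mathtt A\to\mathtt B\\
\text{anticoordinator} & A(x)<m & A(x)>m\\
\text{coordinator} & A(x)\ge m & A(x)\le m
\end{array}\tag{1}
$$
The proofs use only (1) and allow any integer pivots. The rule is unchanged if we exchange $\mathtt A$ and $\mathtt B$ and replace every level and pivot $m$ by $n-m$. "By symmetry" always refers to this exchange.

For a set $J$ of integers, $n[J]$ is the number of anticoordinators with pivot in $J$, and $x[J]$ is the number of them who play $\mathtt A$ at $x$. We abbreviate to $x[m]$, $x[\le m]$, $x(l,m]$, $n(l,u)$, and so on. The notations $n'[J]$ and $x'[J]$ refer to coordinators.

We write $x\to v$ if one switch leads from $x$ to $v$. A set is *positively invariant* if no switch leaves it. A nonempty positively invariant set is *minimal* if it has no smaller nonempty positively invariant subset, or equivalently, if its states are all reachable from one another. Every nonempty positively invariant set contains a minimal set, and a minimal set lies in every positively invariant set that it meets. A minimal set is either a single *equilibrium* or an *oscillation*. Its levels form an integer interval, which we call its *range*.

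From Section V on, we merge types of the same kind that have the same pivot, since they obey the same rule. Lemma 8 in the Appendix recovers the minimal sets of the unmerged population.

## III. Examples and intuition

We recall the sets of [1]. Take integers $0\le p<q\le b+1$ and $0\le p'<q'\le b'+1$. The anticoordinating types $i\le p$ and the coordinating types $i\le p'$ are *$\mathtt A$-fixed*. The anticoordinating types $i\ge q$ and the coordinating types $i\geq q'$ are *$\mathtt B$-fixed*. All other types are *wandering*.

Let $W=\{p+1,\dots,q-1\}$. Let $f$ be the number of $\mathtt A$-fixed agents, $c$ the number of wandering coordinators, and $g$ the number of agents who are not $\mathtt B$-fixed. The set $\mathcal I_{p,q,q',p'}$ consists of the states at which the fixed agents play their designated strategies and, for every $i\in W$,
$$f+\sum_{k=i}^{q-1}x_k\le\pi_i,\tag{L}$$
$$g-\sum_{k=p+1}^{i}(n_k-x_k)\ge\pi_i.\tag{R}$$

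The main theorem of [1] attaches a quadruple to each pair in an explicit set $\Psi$ and proves that the resulting set is positively invariant. These sets can miss an oscillation, and they can be larger than an oscillation that they contain.

**Example 1.** Take three anticoordinators with temper $2$, and coordinators with tempers $(\tau'_1,\tau'_2,\tau'_3)=(1,3,5)$ and sizes $(1,1,4)$. The cycle
$$(1,0,0,1)\to(2,0,0,1)\to(2,0,1,1)\to(1,0,1,1)\to(1,0,0,1)$$
is an oscillation with range $[2,4]$. Here $\Psi=\{(0,0),(0,3)\}$, and these pairs yield only the empty set and the equilibrium $(0,4,1,1)$. The construction of [1] does not detect that the type-1 coordinator is kept at $\mathtt A$ by wandering agents.

**Example 2.** Take one anticoordinator with temper $1$ and two coordinators with tempers $1$ and $2$. The pair $(0,0)\in\Psi$ yields the whole state space. The only minimal set has six states, and omits $(0,1,0)$ and $(1,1,0)$.

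In both examples the oscillation rises monotonically from its lowest level to its highest and then falls back, with the anticoordinators moving first in each direction. We will show that every oscillation contains such a cycle, and that its turning points can be computed.

## IV. Positively invariant sets

For a quadruple $(p,q,q',p')$, define
$$
\underline A=\max\Big\{f,\ \max_{i\in W}\Big(\pi_i-c-\sum_{k=i+1}^{q-1}n_k\Big)\Big\},\qquad
\overline A=\min\Big\{g,\ \min_{i\in W}\Big(\pi_i+c+\sum_{k=p+1}^{i-1}n_k\Big)\Big\}.
$$
If $W$ is empty, these are $f$ and $g$. Set $\pi_0=\pi'_{b'+1}=+\infty$ and $\pi_{b+1}=\pi'_0=-\infty$.

**Theorem 1.** *The set $\mathcal I_{p,q,q',p'}$ is nonempty if and only if $f\le\pi_i\le g$ for all $i\in W$. In that case its lowest and highest levels are $\underline A$ and $\overline A$, and it is positively invariant if and only if*
$$\pi_q\le\underline A,\qquad \pi'_{p'}<\underline A,\qquad \overline A\le\pi_p,\qquad \overline A<\pi'_{q'}.\tag{2}$$

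**Lemma 1.** *At a state of $\mathcal I_{p,q,q',p'}$, a switch by a wandering agent preserves* (L) *and* (R).

*Proof.* The left side of (L) at $i$ grows only when an anticoordinator of a type $k\ge i$ switches to $\mathtt A$. By (1), the new level is at most $\pi_k\le\pi_i$, and the left side of (L) never exceeds the level. Condition (R) follows by symmetry. ∎

*Proof of Theorem 1.* Conditions (L) and (R) imply $f\le\pi_i\le g$. Condition (L) also implies $A(x)\le\overline A$.

Conversely, assume $f\le\pi_i\le g$ for all $i\in W$. Consider the states at which the fixed agents play their strategies and (L) holds. One such state has all wandering agents at $\mathtt B$. Let $x$ be one of highest level, so that all wandering coordinators play $\mathtt A$ at $x$.

If $x_j=n_j$ for all $j\in W$, then (R) holds and $A(x)=g$. Otherwise, let $j$ be the least index in $W$ with $x_j<n_j$. By maximality, (L) is an equality at some $h\in W$ with $h\le j$, so
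$$A(x)=\pi_h+c+\sum_{k=p+1}^{h-1}n_k.$$
The left side of (R) at $i$ equals $g$ if $i<j$, and is at least $A(x)\ge\pi_h\ge\pi_i$ if $i\ge j$. In both cases, therefore, $x\in\mathcal I_{p,q,q',p'}$ and $A(x)=\overline A$. By symmetry, the lowest level is $\underline A$.

By Lemma 1, the set is positively invariant exactly when no fixed agent can switch at any of its levels. By (1), this is (2). ∎

## V. Minimal positively invariant sets

### A. Identifying the minimal sets

To integers $0\le l\le u\le n$ we attach a quadruple as follows.

- Coordinators with pivot below $l$ are $\mathtt A$-fixed, and those with pivot above $u$ are $\mathtt B$-fixed.
- If $l<u$, anticoordinators with pivot at least $u$ are $\mathtt A$-fixed, and those with pivot at most $l$ are $\mathtt B$-fixed.
- If $l=u$, the same rule applies to anticoordinators, except that those with pivot $l$ wander.

Denote the resulting set by $\mathcal I[l,u]$. A *wandering pivot* is the pivot of a wandering anticoordinating type.

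**Definition 1.** The interval $[l,u]$ is a *trap* if its quadruple satisfies $\underline A=l$ and $\overline A=u$. A trap is *minimal* if it contains no other trap.

For $l<u$ we have $f=n[\ge u]+n'[<l]$, $c=n'[l,u]$ and $g=f+c+n(l,u)$. The two equations of a trap are then
$$
l=\max\Big\{f,\ \max_m\big(m-c-n(l,m)\big)\Big\},\qquad
u=\min\Big\{g,\ \min_m\big(m+c+n(m,u)\big)\Big\},\tag{3}
$$
where $m$ runs over the wandering pivots. Conditions (L) and (R) read
$$f+x(l,m]\le m\le f+c+n(l,m)+x[m,u).\tag{4}$$
For $l=u=k$, the equations reduce to
$$n'[k]=0,\qquad n[>k]+n'[<k]\le k\le n[\ge k]+n'[<k],\tag{5}$$
which, up to tie-breaking, is the equilibrium condition of [6].

For $l<u$ we define a *peak* $y$ and a *trough* $z$. In both, the fixed agents play their strategies. The wandering coordinators all play $\mathtt A$ in $y$ and all play $\mathtt B$ in $z$. For the wandering pivots, taken in ascending order for $y$ and in descending order for $z$, set
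$$
y[m]=\min\{n[m],\ m-f-y(l,m)\},\qquad
z[m]=\max\{0,\ m-f-c-n(l,m)-z(m,u)\}.\tag{6}
$$
Induction on the pivots, using (4), shows that every $x\in\mathcal I[l,u]$ satisfies
$$x[\le m]\le y[\le m]\quad\text{and}\quad x[\ge m]\ge z[\ge m]\qquad\text{for all }m.\tag{7}$$

The following is our main result.

**Theorem 2.**

1. *Each minimal trap $[l,u]$ is the range of exactly one minimal set $\mathcal O[l,u]$, and there are no other minimal sets. The minimal traps are pairwise disjoint.*
2. *The set $\mathcal O[l,u]$ lies in the positively invariant set $\mathcal I[l,u]$. It can be reached from every state whose level is in $[l,u]$.*
3. *If $l<u$, then $\mathcal O[l,u]$ is the set of states reachable from the peak $y$. It contains a cycle that rises from $z$ to $y$ in $u-l$ switches and falls back in $u-l$ switches. Every wandering type changes along this cycle.*
4. *If $l<u$, then $\mathcal O[l,u]$ contains every state of $\mathcal I[l,u]$ at which the wandering coordinators all play the same strategy.*

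By parts 2 and 4, inequalities (4) describe exactly the anticoordinator configurations that occur in an oscillation.

### B. Activation sequences

The first activation sequence leads to a state that depends only on the initial level. Call an agent a *$j$-supporter* if she chooses $\mathtt A$ when exactly $j$ others play $\mathtt A$. The number of $j$-supporters is
$$F(j)=n[>j]+n'[\le j],$$
the response function used in [1], [3], [6]. Call $k\in\{0,\dots,n\}$ a *crossing* if $F(k)\le k\le F(k-1)$.

At a crossing $k$, define the state $e^k$ of level $k$ as follows. Anticoordinators with pivot above $k$ and coordinators with pivot below $k$ play $\mathtt A$. So do $k-n[>k]-n'[<k]$ anticoordinators with pivot $k$, a number that lies between $n'[k]$ and $n[k]$ by the crossing inequalities. All other agents play $\mathtt B$. At $e^k$, only coordinators with pivot $k$ can switch.

**Lemma 2.** *For every level $h$ there is a crossing $k$ such that $e^k$ is reachable from every state of level $h$.*

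*Proof.* To *settle at $j$*, start at level $j$ or $j+1$ and repeat the following for as long as possible. At level $j$, switch a $\mathtt B$-playing $j$-supporter. At level $j+1$, switch an $\mathtt A$-player who is not a $j$-supporter. These switches obey (1), and no agent switches twice.

If the process stops at level $j$, all $j$-supporters play $\mathtt A$, so $F(j)\le j$. If it stops at level $j+1$, only $j$-supporters play $\mathtt A$, so $F(j)>j$. Thus $F(j)$ determines the final level.

If $F(h)>h$, settle at $h,h+1,\dots$ until reaching the first level $k$ with $F(k)\le k$. If $F(h)\le h$, settle at $h-1,h-2,\dots$ until reaching the first level $k\le h$ with $F(k-1)\ge k$. These levels exist because $F(n)\le n$ and $F(-1)\ge0$. In both cases $k$ is a crossing that depends only on $h$.

Finally, settle at $k$ and then at $k-1$. Both processes end at level $k$. Afterwards, every agent who is both a $k$-supporter and a $(k-1)$-supporter plays $\mathtt A$, and only $(k-1)$-supporters play $\mathtt A$. This state is $e^k$. ∎

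In particular, every minimal set contains some $e^k$, and distinct minimal sets have disjoint ranges.

The next two sequences are one-directional versions of the left-to-right and right-to-left activations of [1]. The *falling sweep* from $x$ activates the $\mathtt A$-playing anticoordinators in descending order of pivots, and then the $\mathtt A$-playing coordinators in descending order of pivots. Its result is $x^\downarrow$. The *rising sweep* is the symmetric sequence, which activates the $\mathtt B$-players in ascending order. Its result is $x^\uparrow$.

Let $v=x^\downarrow$. Then $v\le x$, and no agent can switch to $\mathtt B$ at $v$. Indeed, an anticoordinator who declined to switch still declines at lower levels, and once a coordinator declines, the level no longer changes. After the anticoordinators with pivot $m$ have had their turn, the level is $A^c(x)+x[<m]+v[\ge m]$. Hence
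$$v[m]>0\ \Longrightarrow\ A^c(x)+x[<m]+v[\ge m]\le m.\tag{8}$$
If no anticoordinator can switch to $\mathtt A$ at $x$, we also have
$$v[m]<n[m]\ \Longrightarrow\ A^c(x)+x[<m]+v[\ge m]\ge m.\tag{9}$$
To see this, note that if some switch has occurred by then, the last one ended at a level no lower than that agent's pivot, which is at least $m$. If none has occurred, then $x[m]<n[m]$, so $A(x)\ge m$.

### C. Proving the classification

We first enclose an oscillation and show that its wandering pivots cannot be far apart.

**Lemma 3.** *Let $\mathcal O$ be an oscillation with range $[l,u]$. Then $\mathcal O\subseteq\mathcal I[l,u]$, and any two wandering pivots $j<m$ satisfy*
$$m-j<c+n(j,m).\tag{10}$$

*Proof.* By (1), an agent of an $\mathtt A$-fixed type cannot switch to $\mathtt B$ at a level in $[l,u]$. Since the states of $\mathcal O$ are mutually reachable, the number of $\mathtt A$-players of that type is constant on $\mathcal O$. A $\mathtt B$-player of that type could switch at level $l$, so the whole type plays $\mathtt A$. By symmetry, the $\mathtt B$-fixed types play $\mathtt B$. In particular, $f\le l$ and $u\le g$.

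Take $e^k\in\mathcal O$. At this state, the left side of (4) equals $f$ if $m<k$ and is at most $k$ otherwise. The right side equals $g$ if $m>k$ and is at least $k$ otherwise. So $e^k\in\mathcal I[l,u]$, and Lemma 1 gives $\mathcal O\subseteq\mathcal I[l,u]$.

Suppose that (10) fails, and put $\sigma(x)=f+x(l,j]+x[m,u)$. On $\mathcal O$ we then have
$$\sigma(x)\le A(x)\le\sigma(x)+m-j.$$
Consider the sets
$$
\mathcal U=\{x\in\mathcal O: x[m,u)=n[m,u),\ \sigma(x)\le j\},\qquad
\mathcal V=\{x\in\mathcal O: x(l,j]=0,\ \sigma(x)\ge j\}.
$$
Levels in $\mathcal U$ are at most $m$, so no anticoordinator with pivot at least $m$ switches to $\mathtt B$ there. The value of $\sigma$ can grow only when an anticoordinator with pivot at most $j$ switches to $\mathtt A$, after which $\sigma\le A\le j$. Thus $\mathcal U$ is positively invariant.

Levels in $\mathcal V$ are at least $j$, so no anticoordinator with pivot at most $j$ switches to $\mathtt A$ there. The value of $\sigma$ can fall only when an anticoordinator with pivot at least $m$ switches to $\mathtt B$, after which $A\ge m$ and hence $\sigma\ge j$. Thus $\mathcal V$ is positively invariant.

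The set $\mathcal U$ misses level $u$ and $\mathcal V$ misses level $l$, so both are empty by minimality. However, $e^k\in\mathcal U$ if $k\le j$, and $e^k\in\mathcal V$ if $k\ge m$. If $j<k<m$, then $e^k$ meets the first condition of both sets, and so belongs to one of them. This is a contradiction. ∎

The next lemma shows when two states confine the dynamics.

**Lemma 4.** *Let $v\le w$ be states such that no coordinator can switch to $\mathtt B$ at $v$ or to $\mathtt A$ at $w$. Suppose that for all $m$,*
$$w[m]<n[m]\ \Longrightarrow\ A^c(v)+w[\le m]+v[>m]\ge m,\tag{11}$$
$$v[m]>0\ \Longrightarrow\ A^c(w)+w[<m]+v[\ge m]\le m.\tag{12}$$
*Then every state reachable from $v$ has its level in $[A(v),A(w)]$.*

*Proof.* Let $\mathcal K$ be the set of states $x$ with $v'\le x'\le w'$ and
$$x[\le m]\le w[\le m],\qquad x[\ge m]\ge v[\ge m]\qquad\text{for all }m.$$
It contains $v$, and its levels lie in $[A(v),A(w)]$. We show that it is positively invariant. By symmetry, it suffices to consider switches to $\mathtt A$.

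A coordinator who switches to $\mathtt A$ has pivot at most $A(w)$. Her whole type plays $\mathtt A$ at $w$, so the new state is in $\mathcal K$.

Now let an anticoordinator with pivot $a$ switch to $\mathtt A$, producing $\tilde x$. Then $A(\tilde x)\le a$. We must check $\tilde x[\le m]\le w[\le m]$ for $m\ge a$. If $w[a,m]=n[a,m]$, this follows from $\tilde x[<a]\le w[<a]$. Otherwise, let $j$ be the largest pivot in $[a,m]$ with $w[j]<n[j]$. By (11),
$$A^c(v)+\tilde x[\le j]+v[>j]\le A(\tilde x)\le j\le A^c(v)+w[\le j]+v[>j].$$
So $\tilde x[\le j]\le w[\le j]$, and the claim follows since $w(j,m]=n(j,m]$. ∎

The central step is that, inside an oscillation, alternating sweeps from $e^k$ never lose ground.

**Lemma 5.** *Every oscillation $\mathcal O$ contains states $v$ and $w$ with $v^\uparrow=w$ and $w^\downarrow=v$.*

*Proof.* List the coordinators' pivots, with multiplicity, as $\theta_1\le\theta_2\le\cdots$. Call a state $x$ *sorted* if its $\mathtt A$-playing coordinators have pivots $\theta_1,\dots,\theta_{A^c(x)}$. Sweeps preserve this property.

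Take $e^k\in\mathcal O$ and set $s^{-1}=s^0=e^k$. Define $s^{t+1}=(s^t)^\uparrow$ for even $t$ and $s^{t+1}=(s^t)^\downarrow$ for odd $t$. This is consistent at $t=-1$, because nobody can switch to $\mathtt B$ at $e^k$. All these states are sorted and lie in $\mathcal O$.

Say that $\tilde x$ is *as high as* $x$ if $A^c(\tilde x)\ge A^c(x)$ and $\tilde x[\le m]\ge x[\le m]$ for all $m$. Say that it is *as low as* $x$ if $A^c(\tilde x)\le A^c(x)$ and $\tilde x[\ge m]\le x[\ge m]$ for all $m$. Both relations are partial orders on the finitely many sorted states. It therefore suffices to prove that $s^{t+2}$ is as high as $s^t$ for odd $t$, and as low as $s^t$ for even $t$.

For $t=-1$ this holds because $s^1\ge s^{-1}$. We pass from an odd $t$ to $t+1$; the step from an even $t$ is symmetric. Write
$$x=s^t,\qquad v=x^\downarrow,\qquad \tilde x=v^\uparrow,\qquad \tilde v=\tilde x^\downarrow,$$
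and assume that $\tilde x$ is as high as $x$. The state $x$ is $e^k$ or the result of a rising sweep. So its $\mathtt B$-playing anticoordinators have pivots at most $A(x)$, and its $\mathtt B$-playing coordinators have pivots at least $A(x)$.

*Anticoordinators.* We prove $\tilde v[\ge m]\le v[\ge m]$ by downward induction on $m$. The step is immediate if $\tilde v[m]=0$ or $v[m]=n[m]$. Otherwise, (8) and (9) give
$$\tilde v[\ge m]\le m-A^c(\tilde x)-\tilde x[<m]\le m-A^c(x)-x[<m]\le v[\ge m].$$
In particular, $A^a(\tilde v)\le A^a(v)$.

*Coordinators.* Suppose that $j=A^c(\tilde v)>A^c(v)$. Nobody can switch to $\mathtt B$ at $\tilde v$, so $A(\tilde v)>\theta_j$. If $j\le A^c(x)$, then in the sweep from $x$ to $v$ a coordinator with pivot $\theta_j$ switched at level $A^a(v)+j$. This would give $\theta_j\ge A^a(v)+j\ge A(\tilde v)$, which is false. Hence $j>A^c(x)$, and so
$$A(\tilde v)>\theta_j\ge A(x).$$

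Anticoordinators with pivot above $A(x)$ play $\mathtt A$ at $x$ and do not switch during the sweep to $v$. They therefore play $\mathtt A$ at $\tilde x$. Consequently, $\tilde x[m]<n[m]$ implies
$$m\le A(x)<A(\tilde v)\le A^c(\tilde v)+\tilde x[\le m]+\tilde v[>m].$$
Thus the pair $\tilde v\le\tilde x$ satisfies (11). It satisfies (12) by (8), and the hypothesis on coordinators holds because both states result from sweeps. By Lemma 4, no level below $A(\tilde v)$ is reachable from $\tilde v$. This contradicts $x,\tilde v\in\mathcal O$. Hence $A^c(\tilde v)\le A^c(v)$, and $\tilde v$ is as low as $v$. ∎

**Lemma 6.** *The range $[l,u]$ of an oscillation $\mathcal O$ is a trap. Its peak and trough lie in $\mathcal O$ and satisfy $z^\uparrow=y$ and $y^\downarrow=z$.*

*Proof.* Take $v,w$ from Lemma 5. By (8) and its symmetric version, Lemma 4 applies. Hence $A(v)=l$ and $A(w)=u$. Nobody can switch to $\mathtt B$ at $v$ or to $\mathtt A$ at $w$, so the wandering coordinators all play $\mathtt B$ at $v$ and all play $\mathtt A$ at $w$. For wandering pivots $j$ and $m$, conditions (11) and (12) become
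$$w[j]<n[j]\ \Longrightarrow\ f+w(l,j]+v(j,u)\ge j,\tag{13}$$
$$v[m]>0\ \Longrightarrow\ f+c+w(l,m)+v[m,u)\le m.\tag{14}$$

Suppose that $w[j]<n[j]$ and $v[m]>0$ for some wandering pivots $j<m$. Choose such a pair with $m-j$ least. Then $w(j,m)=n(j,m)$ and $v(j,m)=0$. Subtracting (13) from (14) gives $m-j\ge c+n(j,m)$, contrary to (10).

It follows that $v(j,u)=0$ whenever (13) applies, and $w(l,m)=n(l,m)$ whenever (14) applies. Since $v$ and $w$ also satisfy (4), they obey the recursions (6). So $w=y$ and $v=z$. By (7), the levels of $\mathcal I[l,u]$ lie between $A(z)=l$ and $A(y)=u$, and both are attained. Theorem 1 now gives $\underline A=l$ and $\overline A=u$. ∎

One more lemma fills in the states of an oscillation. Write $x\preceq v$ if $x'=v'$, $A(x)=A(v)$, and $x[\le m]\le v[\le m]$ for all $m$. This order is preserved by the symmetry.

**Lemma 7.** *If $\mathcal O$ is minimal, $v\in\mathcal O$ and $x\preceq v$, then $x\in\mathcal O$.*

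*Proof.* We claim that whenever $w\to v$ and $x\preceq v$, there is $\tilde w\preceq w$ with $\tilde w\to x$. If the switching agent is a coordinator, use the same switch. Otherwise, by symmetry, assume that an anticoordinator switches to $\mathtt B$. Her pivot is at most $h=A(v)$, so
$$x[\le h]\le v[\le h]<n[\le h].$$
Let $j\le h$ be the largest pivot with $x[j]<n[j]$, and obtain $\tilde w$ from $x$ by raising $x[j]$ by one. Then $\tilde w\to x$ by (1). The inequality $\tilde w[\le m]\le w[\le m]$ is clear for $m<j$ and for $m\ge h$. For $j\le m<h$,
$$\tilde w[\le m]=\tilde w[\le h]-n(m,h]\le w[\le h]-w(m,h]=w[\le m].$$
This proves the claim.

Apply the claim backwards along a path from $e^k\in\mathcal O$ to $v$. This gives a path to $x$ from a state that is $\preceq e^k$. The only such state is $e^k$, because its $\mathtt A$-playing anticoordinators already occupy the highest pivots. ∎

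*Proof of Theorem 2.* The range of an oscillation is a trap by Lemma 6. An equilibrium equals some $e^k$ with $n'[k]=0$, so (5) holds and $\mathcal I[k,k]=\{e^k\}$. Thus the range of every minimal set is a trap.

Conversely, a trap satisfies $f\le l\le u\le g$ and (2). By Theorem 1, $\mathcal I[l,u]$ is nonempty and positively invariant, with levels in $[l,u]$. So every trap contains the range of a minimal set. It follows that each minimal trap is such a range. Since distinct minimal sets have disjoint ranges, no range contains a smaller trap. This proves part 1.

For part 2, the inclusion is Lemma 3 when $l<u$ and was noted above when $l=u$. Reachability follows from Lemma 2, since $\mathcal O[l,u]$ has a state at every level in $[l,u]$.

Lemma 6 gives the generating state and the cycle in part 3. All wandering coordinators switch along this cycle. In the rising sweep from $z$, the level is below a wandering pivot $m$ when the turn of that pivot comes. So $y[m]=z[m]$ would force $z[m]=n[m]$, and by symmetry also $y[m]=0$. This is impossible, so every wandering type changes.

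For part 4, let $x\in\mathcal I[l,u]$. By (7), $A^a(z)\le A^a(x)\le A^a(y)$. Define $\hat x$ by $\hat x'=x'$ and by raising the anticoordinating entries of $z$ towards those of $y$, one unit at a time in ascending order of pivots, until their sum is $A^a(x)$. For every $m$, either $\hat x[\le m]=y[\le m]$ or $\hat x[>m]=z[>m]$. Hence (7) gives
$$x\preceq\hat x,\qquad z\le\hat x\le y.\tag{15}$$
If the wandering coordinators all play $\mathtt B$, then $\hat x$ lies on the rising sweep from $z$. If they all play $\mathtt A$, it lies on the falling sweep from $y$. Lemma 7 completes the proof. ∎

### D. Existence and amplitude of oscillations

**Corollary 1.**

1. *An oscillation exists if and only if some minimal trap has $l<u$. All minimal traps can be found with $O((b+b')^3)$ arithmetic operations.*
2. *The range of every oscillation contains a crossing $k$ with $1\le n'[k]\le n[k]$. In particular, if $|\tau_i-\tau'_j|>1$ for all $i,j$, then an equilibrium is reachable from every state.*
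3. *Suppose that at each step, given the past, every agent is active with probability at least $\varepsilon>0$. Then almost surely the trajectory enters some $\mathcal O[l,u]$ and visits all its states infinitely often. In that event, $\liminf A(x(t))=l$ and $\limsup A(x(t))=u$.*

*Proof.* The first claim is part of Theorem 2. The quadruple of $[l,u]$ depends only on the positions of $l$ and $u$ among the pivots, so $O((b+b')^2)$ quadruples occur. Each gives one candidate $[\underline A,\overline A]$, which is computed and checked in $O(b+b')$ operations. Sorting then extracts the minimal traps.

An oscillation contains a state $e^k$ that is not an equilibrium, so $n'[k]\ge1$. The crossing inequalities give $n'[k]\le n[k]$. A common pivot $k$ places both tempers in $[k-1,k]$, which proves part 2.

For part 3, from any state, any prescribed path of length $T$ is followed with probability at least $\varepsilon^T$. Since the state space is finite, the claim follows. ∎

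Suppose the tempers are fixed fractions of $n-1$, and no coordinator has the same fraction as an anticoordinator. By part 2, there is no oscillation at all once $n$ is large. For such populations this sharpens the vanishing amplitude found in [10].

## VI. Minimality of the enclosing sets

Fix a minimal trap with $l<u$, and write $\mathcal O=\mathcal O[l,u]$ and $\mathcal I=\mathcal I[l,u]$. Define the *mirror population* by exchanging the two kinds of agents. For each $m\in[l,u]$, it has $n'[m]$ anticoordinators and $y[m]-z[m]$ coordinators, all with pivot $m-l$. It has $u-l$ agents in total.

**Theorem 3.** *We have $\mathcal O[l,u]=\mathcal I[l,u]$ if and only if $[0,u-l]$ is a minimal trap of the mirror population.*

*Proof.* Let $\mathcal B=\{x:z\le x\le y\}$, which is a subset of $\mathcal I$ by (4). The map $x\mapsto x-z$ identifies $\mathcal B$ with the state space of the mirror and lowers levels by $l$. By (1), a switch of either kind, run backwards, is a switch of the other kind with the same pivot. So for $x,v\in\mathcal B$, we have $x\to v$ exactly when the mirror can move from $v-z$ to $x-z$.

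*(Sufficiency.)* Apply Theorem 2 to the mirror. Its state of level $u-l$ is reachable from all its states. Therefore every state of $\mathcal B$ is reachable from $y$, so $\mathcal B\subseteq\mathcal O$. By (15) and Lemma 7, $\mathcal I\subseteq\mathcal O$.

*(Necessity.)* Suppose that $[0,u-l]$ is not a minimal trap of the mirror. By Theorem 2, the mirror has a trap $[r-l,s-l]\ne[0,u-l]$. Let $\mathcal J\subseteq\mathcal B$ correspond to the positively invariant set that this trap defines. Then $\mathcal J$ is nonempty, has levels in $[r,s]$, and contains all predecessors in $\mathcal B$ of its states.

A state $x\in\mathcal B$ lies in $\mathcal J$ exactly when $x[m]=y[m]$ for $m<r$, $x[m]=z[m]$ for $m>s$, and $x'$ lies in a certain set $\mathcal J'$. Define
$$\mathcal S=\{x\in\mathcal I:\ x'\in\mathcal J',\ x[<r]=y[<r],\ x[>s]=z[>s]\}\supseteq\mathcal J.$$
For $x\in\mathcal S$, (7) gives
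$$y[<r]+z[\ge r]\le A^a(x)\le y[\le s]+z[>s].$$
So there is $v\in\mathcal J$ with $v'=x'$ and $A(v)=A(x)$. In particular, $A(x)\in[r,s]$.

Let $w\in\mathcal I$ and $w\to x$. We show that $w\in\mathcal S$. If the switching agent is a coordinator, then replacing $v'$ by $w'$ gives a predecessor of $v$ in $\mathcal B$, so $w'\in\mathcal J'$. If she is an anticoordinator with pivot below $r$, then by (1) she switched to $\mathtt B$. This gives $w[<r]>y[<r]$, contrary to (7). A pivot above $s$ is excluded by symmetry, and a pivot in $[r,s]$ does not affect membership in $\mathcal S$.

Thus no path in $\mathcal I$ enters $\mathcal S$ from outside. The set $\mathcal S$ is nonempty and misses $y$ or $z$, so $\mathcal I$ is not minimal. ∎

This accounts for all the sets of [1], because any minimal set of the form $\mathcal I_{p,q,q',p'}$ equals some $\mathcal I[l,u]$. For an equilibrium this is clear. Otherwise the set is some $\mathcal O[l,u]$ with $l<u$. By definition, it is the product of its anticoordinating part and a box of coordinating parts. The former is that of $\mathcal I[l,u]$ by Theorem 2, and the latter contains $z'$ and $y'$. Hence the set contains $\mathcal I[l,u]$, and so equals it.

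## VII. Revisiting the examples

In Example 1, the interval $[2,4]$ has $f=1$, $c=1$ and $g=5$, with the single wandering pivot $3$. Equations (3) read $2=\max\{1,2\}$ and $4=\min\{5,4\}$. The minimal traps are $[2,4]$ and $[6,6]$, so both the oscillation and the equilibrium are found.

In Example 2, the only minimal trap is $[0,3]$. The mirror has anticoordinators with pivots $1$ and $2$ and a coordinator with pivot $2$. By (5) it has the trap $[1,1]$, so Theorem 3 confirms that $\mathcal I[0,3]$ is not minimal.

Finally, consider the 42-agent population of [1]. Its anticoordinators have pivots $(8,9,10,19)$ and sizes $(3,1,3,4)$. Its coordinators have pivots $(5,10,14,19,25)$ and sizes $(3,2,10,1,15)$. The crossings are $10$, $19$ and $31$, and the minimal traps are $[7,12]$, $[18,20]$ and $[31,31]$. The two oscillations surround the two shared pivots.

The mirror of $[7,12]$ has two anticoordinators with pivot $3$ and three coordinators with pivots $1,2,3$, and its only minimal trap is $[0,5]$. The mirror of $[18,20]$ has one agent of each kind with pivot $1$, and its only minimal trap is $[0,2]$. Hence both oscillations fill their enclosing sets and there are no further minimal sets, as [1] observed by simulation.

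## VIII. Conclusion

In a finite well-mixed population of asynchronous coordinators and anticoordinators, the minimal positively invariant sets are indexed by the minimal solutions of two explicit equations. These solutions determine whether an oscillation exists, how far it swings, and which types take part. Invariance and minimality of the sets of [1] are both decided by explicit tests. It remains open to describe by inequalities the states of an oscillation that fails the test of Theorem 3, and to determine which minimal sets can be reached from a given state outside their ranges.

## Appendix

**Lemma 8.** *Project each state onto the population in which types of the same kind and pivot are merged. The minimal sets of the unmerged population are the full preimages of the oscillations and the individual states in the preimages of the equilibria.*

*Proof.* A switch in the merged population can be carried out from any state above it, so minimal sets project onto minimal sets. Above an equilibrium, nobody can switch.

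Let $\mathcal O$ be an oscillation, and consider the strategy profiles of individual agents that project into $\mathcal O$. Take $e^k\in\mathcal O$, so that $n'[k]\ge1$. Each of these profiles can reach a profile above $e^k$. Two profiles above $e^k$ differ only in which anticoordinators with pivot $k$ play $\mathtt A$.

An $\mathtt A$-player and a $\mathtt B$-player among those anticoordinators can be exchanged in four switches. A coordinator with pivot $k$ moves to $\mathtt A$, the first anticoordinator moves to $\mathtt B$, the coordinator returns to $\mathtt B$, and the second anticoordinator moves to $\mathtt A$.

Hence exactly one minimal set of profiles lies above $\mathcal O$. By uniqueness, it is preserved by permuting agents of the same kind and pivot. Since it projects onto $\mathcal O$, it consists of all profiles above $\mathcal O$. Counting these profiles by the unmerged types proves the claim. ∎
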